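\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EG}{\mathsf{E}_\Gamma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Sample complexity of vertex-free design for\\ robust invariance of a box from noisy data}
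\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gain that makes a box in $\real^n$ robustly invariant for all linear systems consistent with noisy data can be sought by a linear program that enumerates the $2^n$ vertices of the box. We ask how many samples it takes to do without the vertices. The system is stable, uniformly controllable, and admits a model-based solution with a margin. The disturbance is uniform on a box, and the input is Gaussian with a period $P$ that is at least a constant multiple of $n$. For the lower bounds, a trace condition makes feedback necessary. Up to a logarithmic factor, the vertex program then needs $n^{3/2}$ samples, each fixed level of the Handelman hierarchy of linear programs needs $n^2$, and each fixed level of its semidefinite strengthening needs $\min\{n\sqrt P,n^{7/4}\}$. A white input thus leads to the exponent $7/4$, while a short period removes the loss. The last lower bound extends to low-degree polynomial certificates.
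\end{abstract}

\section{Introduction}

When a model is available, a linear feedback that makes a polyhedron robustly invariant is found by a linear program whose size is polynomial in the number of facets \cite{blanchini}. Bisoffi, De Persis and Tesi \cite{source} gave two exact counterparts for the case where only a noisy trajectory is available. Both enforce invariance for the whole polyhedron $\cV_T$ of models that agree with $T$ samples. One enumerates the vertices of the invariant set, and the other those of $\cV_T$. Already for box constraints, both lists are exponentially long in the state dimension $n$.

Vertices can be avoided by using sufficient conditions, at the cost of conservatism. In a data-based design there is a way to pay for conservatism, namely to run a longer experiment. Indeed, the feasibility diagram in \cite[Fig.~4]{source}, obtained with a white input and a uniformly distributed disturbance, shows the data-based design approaching the model-based one as $T$ grows. This raises the question studied here: \emph{how much longer must the experiment be if the design is not allowed to use vertices?}

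The answer depends on a feature of the input that the exact program hardly notices, its period.

\textbf{Contribution.} We consider box constraints, a uniformly distributed disturbance, and a Gaussian input of period $P\ge C_0n$, where $P=\infty$ is the white input. The systems are those of Assumptions~\ref{ass:sys} and~\ref{ass:need} below: stable, uniformly controllable, solvable with a margin, and in need of feedback. In this setting we find, up to a factor $\log n$, the data length at which three kinds of programs become feasible (Theorem~\ref{thm:main}). It is $n^{3/2}$ for the vertex program and $n^2$ for linear programs built from products of a fixed number of constraints. It is
\[
\min\{n\sqrt P,\;n^{7/4}\}
\]
when a sum of squares is added to these products. In particular, with $P$ of order $n$, a semidefinite program of polynomial size matches the exponential program. The last threshold is also a barrier for low-degree polynomial certificates, in the sense of Theorem~\ref{thm:ld}. For a white input, the dependence of this barrier on the degree $D$ is matched by a program of size $n^{O(D)}$ (Proposition~\ref{prop:trade}).

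\textbf{Related work.} The joint data-based design of invariant sets and gains is treated in, e.g., \cite{mejari}. An S-procedure with one multiplier per sample is used in \cite{tradeoffs}, and \cite{wang} compares it numerically with a vertex-based design. Enclosing ellipsoids for sets of consistent models are computed by sums of squares in \cite{tang}. Worst-case hardness of verifying control invariance is proved in \cite{villanueva}. We know of no earlier matching bounds on the number of samples that a vertex-free invariance design needs.

The true size of the set of consistent models is better understood. Its diameter along a trajectory is bounded by $\tilde O(n^{3/2}(n+m)^2/T)$ in \cite{li}, where $m$ is the number of inputs, and the order $1/T$ is optimal \cite{zeng}. For $p$ unknowns and independent isotropic regressors, the radius is of order $p/T$, up to logarithms \cite{powell,yi}. These last results predict the exponent $3/2$, and our proof of it adapts the use of nearly tight constraints in \cite{yi}. It serves here as a baseline. Our subject is how much of this small radius a tractable program can certify.

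The relaxations themselves are classical \cite{handelman,anstreicher,bsos}. A fourth root of the dimension, as in the ratio $n^{7/4}/n^{3/2}$, also appears in certifying the distortion of a random subspace; see \cite[Fact~1.12 and Thm.~1.13]{dhpt} and the low-degree bounds in \cite{mao}. A trade-off analogous to Proposition~\ref{prop:trade} is known for the restricted isometry property \cite{dkwb}. These results do not give our thresholds, because $\cV_T$ has one-sided constraints with slacks at all scales, and its regressors are dependent and partly repeated. The proof of Theorem~\ref{thm:ld} uses the planting strategy of \cite{bkw}, hidden directions with matched moments \cite{dks}, and the notion of low-degree refutation from \cite{kvwx}.

\textbf{Structure.} Section~\ref{sec:prel} collects the tools. Section~\ref{sec:main} defines the programs and states the results, whose proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:example} gives an example.

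\section{Notation and preliminaries}
\label{sec:prel}

The Euclidean and spectral norms are $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The maximum norm and its induced matrix norm are $\|\cdot\|_\infty$. We write $(a,b)$ for stacked vectors, $\mathbf 1$ for the vector of ones, and $z_+:=\max\{z,0\}$. Positive constants that depend only on the parameter $\kappa$ of Assumption~\ref{ass:sys} are denoted by $c$ and $C$. They may change between occurrences unless they are numbered.

We use Farkas' lemma in its affine form, see \cite[Fact~1]{source}.

\begin{fact}
\label{fact:farkas}
Let $\ell_1,\dots,\ell_k$ be affine functions and let $\{y\colon \ell_1(y)\ge0,\dots,\ell_k(y)\ge0\}$ be nonempty. Every affine function that is nonnegative on this set is a nonnegative combination of $1,\ell_1,\dots,\ell_k$.
\end{fact}

The following probabilistic tools can be found in \cite{vershynin}. A sum $X$ of independent indicators satisfies $\mathbb P(X\ge2a)\le e^{-a/3}$ if $\E X\le a$, and $\mathbb P(X\le a)\le e^{-a/4}$ if $\E X\ge2a$. An $s$-Lipschitz function of a standard Gaussian vector falls below its mean by $a$ with probability at most $e^{-a^2/(2s^2)}$. The unit sphere of $\real^p$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^p$ points. A variable $X$ is \emph{$s$-sub-Gaussian} if $\E e^{tX}\le e^{t^2s^2/2}$ for all $t$. A union bound over two $\frac14$-nets gives the next fact.

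\begin{fact}
\label{fact:norm}
Let $Z$ be a random $a\times b$ matrix such that $y^\top Zz$ is $s$-sub-Gaussian for all unit vectors $y,z$. Then $\|Z\|\le6s\sqrt{a+b}$ with probability at least $1-e^{-(a+b)}$.
\end{fact}

For a symmetric matrix $\Gamma$, define a linear functional on polynomials in $y$ by
\[
\EG f:=\big(\exp(\tfrac12\nabla^\top\Gamma\nabla)f\big)(0).
\]
It satisfies $\EG1=1$, $\EG y=0$ and $\EG yy^\top=\Gamma$. If $\Gamma\succeq0$, it is the expectation under $N(0,\Gamma)$. The next fact follows from the recursion for matchings of Heilmann and Lieb \cite{hl}, as shown in the appendix.

\begin{fact}
\label{fact:wick}
If $a_1,\dots,a_q$ satisfy $a_k^\top\Gamma a_l\ge-1/(4q)$ for all $k\ne l$, then $\EG\prod_{k=1}^q(1+a_k^\top y)>0$.
\end{fact}

\section{Data length for certified robust invariance}
\label{sec:main}

Consider the system
\begin{equation}
\label{sys}
x(t+1)=Ax(t)+Bu(t)+d(t),
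\end{equation}
with $x(t),d(t)\in\real^n$, $u(t)\in\real^m$, $m\le n$, and unknown $A$, $B$. The set to be made invariant is $\cS:=[-1,1]^n$. The disturbance lies in the known set $\mathcal D_\delta:=[-\delta,\delta]^n$, with $0<\delta<1$. Put $p:=n+m$.

\subsection{The data-based problem and its vertex solution}

An experiment provides $w_t:=(x(t),u(t))$ and $x(t+1)$ for $0\le t<T$. Since $\mathcal D_\delta$ is a box, a matrix belongs to the set $\cV_T$ of consistent models if and only if, for each $i$, its $i$-th row belongs to
\[
\cV^i:=\{v\in\real^p\colon |x_i(t+1)-v^\top w_t|\le\delta\text{ for }0\le t<T\}.
\]
The $i$-th row $\bar v_i$ of $\bmat{A&B}$ lies in $\cV^i$. For a feedback $u=Kx$, let
\[
M_K:=\bmat{I\\K},\qquad f_K(x,v):=1-\delta-v^\top M_Kx .
\]
As $\cS=-\cS$, the design problem \cite[Problem~2]{source} takes the following form.

\begin{problem}
\label{prob}
Find $K\in\real^{m\times n}$ such that $f_K\ge0$ on $\cS\times\cV^i$ for $i=1,\dots,n$.
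\end{problem}

Applying Fact~\ref{fact:farkas} at each of the $2^n$ vertices of $\cS$ yields a linear program that is feasible exactly when Problem~\ref{prob} is solvable \cite[Thm.~1]{source}. We call it the \emph{vertex program}.

\subsection{Vertex-free programs}

Let $\cL_i$ consist of the following affine functions of $(x,v)$:
\[
1,\qquad 1\pm x_k\quad(1\le k\le n),\qquad \delta\pm\big(x_i(t+1)-v^\top w_t\big)\quad(0\le t<T).
\]
For $q\ge2$, let $\cH_{i,q}$ be the convex cone generated by the products of $q$ members of $\cL_i$, with repetitions allowed. Let $\Sigma_q$ be the cone of sums of squares of degree at most $q$. The vertex-free programs are
\begin{align*}
\LP_q\colon&\quad\text{find $K$ such that $f_K\in\cH_{i,q}$ for all $i$},\\
\SDP_q\colon&\quad\text{find $K$ such that $f_K\in\cH_{i,q}+\Sigma_q$ for all $i$}.
\end{align*}
The coefficients of $f_K$ are affine in $K$. Hence these are a linear and a semidefinite program, of size $(n+T)^{O(q)}$, and they use only the data and $\delta$. Any solution solves Problem~\ref{prob}, however the disturbance was generated. The program $\LP_2$ covers Farkas multipliers that depend affinely on $x$. Feasibility is preserved when $q$ or $T$ increases.

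\subsection{The experiment and the main result}

The experiment starts at $x(0)=0$. The disturbances $d(t)$ are independent and uniform on $\mathcal D_\delta$. The input is
\[
u(t)=g_{t\bmod P},
\]
where $g_0,g_1,\dots$ are independent $N(0,I)$ vectors, independent of the disturbances. We allow $P=\infty$, the white input, for which each time is its own residue. The next assumption keeps the problem well conditioned as $n$ grows.

\begin{assumption}
\label{ass:sys}
For some $\kappa\ge2$, we have $\delta\ge1/\kappa$ and:
\begin{enumerate}[label=(\roman*)]
\item $\|A^k\|\le\kappa e^{-k/\kappa}$ for all $k\ge0$;
\item $\kappa^{-2}I\preceq B^\top B\preceq\kappa^2I$ and $\sum_{k\ge0}A^kBB^\top(A^k)^\top\succeq\kappa^{-1}I$;
\item some $K^\star$ satisfies $\|K^\star\|\le\kappa$ and $\|A+BK^\star\|_\infty\le1-\delta-1/\kappa$.
\end{enumerate}
\end{assumption}

Items (i) and (ii) force $m$ to be proportional to $n$, as in a network with a fixed fraction of actuated nodes. Item (iii) says that the model-based problem is solvable with a margin. For the lower bounds we also ask that, on average, a state retains too much of its own value to stay in $\cS$ without feedback.

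\begin{assumption}
\label{ass:need}
$\tr A\ge(1-\delta+1/\kappa)n$.
\end{assumption}

The main result follows. Its two parts are proved in Sections~\ref{sec:up} and~\ref{sec:low}.

\begin{theorem}
\label{thm:main}
There are $c_0,C_0>0$, depending only on $\kappa$, with the following property. Let Assumption~\ref{ass:sys} hold, and consider the experiment above with $n\ge C_0$ and $P\ge C_0n$. Associate a number $N$ with each program by
\begin{center}
\begin{tabular}{lccc}
\toprule
program & vertex program & $\SDP_q$ & $\LP_q$\\
\midrule
$N$ & $n^{3/2}$ & $\min\{n\sqrt P,\,n^{7/4}\}$ & $n^2$\\
\bottomrule
\end{tabular}
\end{center}
where $q\ge2$ is arbitrary, and set $q:=1$ for the vertex program.
\begin{enumerate}
\item If $T\ge C_0N$, the program is feasible with probability at least $1-1/n$.
\item If Assumption~\ref{ass:need} also holds and $T\le c_0N/(q\log n)$, the program is infeasible with probability at least $1-1/n$.
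\end{enumerate}
\end{theorem}

Only the semidefinite threshold depends on the period. It equals the threshold of the vertex program when $P$ is of order $n$, grows like $\sqrt P$, and reaches its white-input value at $P=n^{3/2}$.

\begin{remark}[Finding and certifying]
The extra samples pay for the certificate, not for the gain. Pick any $\bmat{\hat A&\hat B}\in\cV_T$, and any $K$ with $\|K\|\le\kappa$ and $\|\hat A+\hat BK\|_\infty\le1-\delta-2/(3\kappa)$. For $T\ge Cn^{3/2}$, the bound \eqref{radius} below shows that, with high probability, $K^\star$ is such a gain and every such gain solves Problem~\ref{prob}. This procedure gives no guarantee for the data set at hand.
\end{remark}

\begin{remark}[One quadratic per sample]
\label{rem:sproc}
The usual S-procedure restricts the products in $\SDP_2$ to the members of $\cL_i$, the functions $1-x_k^2$, and the functions $\delta^2-(x_i(t+1)-v^\top w_t)^2$. Under Assumptions~\ref{ass:sys} and~\ref{ass:need}, this program is infeasible with high probability for $T\le cn^2$, whatever the period (see the end of Section~\ref{sec:low}). The further products in $\SDP_2$ are therefore essential.
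\end{remark}

\subsection{Beyond the two hierarchies}

One may suspect that the exponent $7/4$ is peculiar to $\SDP_q$. To test this, fix the system and the disturbances, so that the data are a function of the input samples $g:=(g_j)_j$. A \emph{polynomial certificate} is a polynomial $F$ such that $F(g)\ge1$ for every $g$ for which Problem~\ref{prob} has no solution. Thus $F(g)<1$ proves solvability. The coefficients of $F$ may depend in any way on $A$, $B$ and the disturbances. Since the states are affine in $g$, this includes polynomials in the measured data. The next result is proved in Section~\ref{sec:ld}.

\begin{theorem}
\label{thm:ld}
There are $c_0,C_0>0$, depending only on $\kappa$, with the following property. Let Assumptions~\ref{ass:sys} and~\ref{ass:need} hold, $n\ge C_0$, $1\le D\le n/\log^2n$, and
\[
T\le c_0\min\Big\{\frac{n\sqrt P}{\log n},\ \frac{n^{7/4}}{D^{1/4}}\Big\}.
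\]
Then, with probability at least $1-1/n$ over the disturbances, every polynomial certificate of degree at most $D$ satisfies
\[
\E_gF+\tfrac1{10}\sqrt{\Var_gF}\ge1 .
\]
\end{theorem}

So the mean of a certificate cannot lie below the threshold $1$ by more than a tenth of its standard deviation. This is failure in the second-moment sense customary for low-degree polynomials \cite{kvwx}. It is not a lower bound for all polynomial-time algorithms, and we claim no such bound; low-degree predictions can fail \cite{jia}.

The factor $D^{-1/4}$ is attained by an intermediate amount of enumeration, as proved in Section~\ref{sec:trade}.

\begin{proposition}
\label{prop:trade}
There is $C_0>0$, depending only on $\kappa$, with the following property. Let Assumption~\ref{ass:sys} hold, $P=\infty$, $n\ge C_0$, and $T\ge C_0n^{7/4}D^{-1/4}$ for an integer $1\le D\le n/\log^2n$. From the data one can construct a semidefinite program of size $n^{O(D)}$ whose solutions solve Problem~\ref{prob}, and which is feasible with probability at least $1-1/n$.
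\end{proposition}

\section{Proofs}
\label{sec:proofs}

For a fixed row $i$ we use the variable $\theta=(\theta_x,\theta_u):=v-\bar v_i$. The members of $\cL_i$ that come from the data are then
\begin{equation}
\label{cons}
\delta+d_i(t)-\theta^\top w_t,\qquad \delta-d_i(t)+\theta^\top w_t .
\end{equation}
The constants $c_0$ and $C_0$ are chosen last, and $n$ is assumed large.

\subsection{Proof of Theorem~\ref{thm:main}, feasibility}
\label{sec:up}

We show that $K^\star$ is a solution. It suffices to take $q=2$ and to treat one row $i$ with failure probability $Ce^{-cn}$. Write $\cH:=\cH_{i,2}$ and $\cC:=\cH+\Sigma_2$. By Fact~\ref{fact:farkas}, $\cH$ contains the affine functions that are nonnegative on $\cS\times\cV^i$, as well as their pairwise products. The first lemma turns bounds on $\theta$ into certificates.

\begin{lemma}
\label{lem:cert}
Suppose that $\|\theta\|\le r$ on $\cV^i$, and let $\mu:=1+\kappa$.
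\begin{enumerate}[label=(\alph*)]
\item If $\kappa\mu r\sqrt n\le1$, then $f_{K^\star}\ge0$ on $\cS\times\cV^i$.
\item If $\kappa\mu rn\le1$, then $f_{K^\star}\in\cH$.
\item If $R>0$, $R^2-\|\theta\|^2\in\cC$ and $\kappa\mu R\sqrt n\le1$, then $f_{K^\star}\in\cC$.
\item For every $Y\in\real^{p\times p}$, $r^2\|Y\|_*+\theta^\top Y\theta\in\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M:=M_{K^\star}$, so that $\|M\|\le\mu$. We have
\[
f_{K^\star}=(1-\delta-1/\kappa-\bar v_i^\top Mx)+(1/\kappa-\theta^\top Mx).
\]
The first bracket is affine and nonnegative on $\cS$, so only the second needs attention. Item (a) follows from $|\theta^\top Mx|\le r\mu\sqrt n$.

If $a$, $b$ are affine with $|a|\le\alpha$ and $|b|\le\beta$ on $\cS\times\cV^i$, then
\[
2(\alpha\beta+ab)=(\alpha+a)(\beta+b)+(\alpha-a)(\beta-b)\in\cH .
\]
Applying this to the $n$ terms $-x_k(M^\top\theta)_k$ gives (b). Applying it to the terms of a singular value decomposition of $Y$ gives (d).

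For (c), put $z:=Mx/(\mu\sqrt n)$ and note that
\[
2\Big(1-\frac{\theta^\top z}{R}\Big)=\Big\|\frac\theta R-z\Big\|^2+\Big(1-\frac{\|\theta\|^2}{R^2}\Big)+\frac1n\sum_k(1-x_k^2)+\Big(\frac{\|x\|^2}n-\|z\|^2\Big).
\]
Each of the four terms is in $\cC$.
\end{proof}

From now on we condition on the whole sequence $d_i(\cdot)$. By linearity, $w_t=w^u_t+w^o_t+w^i_t$, where the three terms are the responses to the input, to the disturbance components other than the $i$-th, and to $d_i$. For a list $J$ of times, let $W_J$, $W^u_J$, $W^o_J$, $W^i_J$ be the matrices with the corresponding columns.

\begin{lemma}
\label{lem:exc}
There are $c_1,C_1,C_2$ for which the following holds. Let $J$ be a list of $L$ times, determined by $d_i(\cdot)$ and pairwise distinct modulo $P$.
\begin{enumerate}[label=(\alph*)]
\item For unit vectors $\theta$ and $y$, both $\theta^\top W^u_Jy$ and $\theta^\top W^o_Jy$ are $C$-sub-Gaussian. Moreover, $\|W^i_J\|_*\le C\sqrt L$.
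\item If $L\ge C_2n$, then with probability at least $1-Ce^{-n}$,
\begin{gather}
\|W^u_J\|\le C_1\sqrt L,\qquad\|W_J-W^u_J\|\le C_1\sqrt L,\label{norms}\\
\sum_{t\in J}(\theta^\top w_t)_+\ge c_1L\|\theta\|,\qquad\sum_{t\in J}(\theta^\top w^u_t)_+\ge c_1L\|\theta\|\qquad\text{for all }\theta .\label{onesided}
\end{gather}
In particular, $W_JW_J^\top\succeq c_1^2LI$ and $W^u_J(W^u_J)^\top\succeq c_1^2LI$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit $\theta$ we have $\theta^\top w^u_t=\sum_{k=0}^th_k^\top u(t-k)$, with $h_0:=\theta_u$ and $h_k:=(A^{k-1}B)^\top\theta_x$. Assumption~\ref{ass:sys} gives $\|h_k\|\le Ce^{-k/\kappa}$ and $\sum_k\|h_k\|^2\ge1/\kappa$.

For fixed $k$, the vectors $u(t-k)$ with $t\in J$, $t\ge k$, are independent. Hence $\theta^\top W^u_Jy$ is a centered Gaussian with standard deviation at most $\sum_k\|h_k\|\le C$. Likewise, $\theta^\top W^o_Jy$ is a linear form in independent centered variables bounded by $1$, and its coefficient vector has norm at most $\sum_k\|A^k\|$. Finally, $W^i_J$ is a sum over $k$ of matrices of rank at most one and norm at most $\|A^k\|\sqrt L$. This proves (a), and \eqref{norms} follows from Fact~\ref{fact:norm}.

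Choose $k_0$, depending only on $\kappa$, with $\sum_{k>k_0}\|h_k\|\le1/(4\sqrt\kappa)$. For $t\ge k_0$, the terms of $\theta^\top w^u_t$ with $k\le k_0$ are independent, since $P\ge L>k_0$. Their sum has standard deviation at least $3/(4\sqrt\kappa)$, so $\theta^\top w^u_t$ has standard deviation at least $1/(2\sqrt\kappa)$.

Let $H$ be a fixed matrix with columns $H_t$, $t\in J$, and $\|H\|\le C_1\sqrt L$. Put $\Psi(\theta):=\sum_{t\in J}(\theta^\top w^u_t+\theta^\top H_t)_+$. For a unit $\theta$, at least $L/2$ times in $J$ satisfy both $t\ge k_0$ and $\theta^\top H_t\ge-2C_1$. Therefore $\E\Psi(\theta)\ge3c_1L$, where $6c_1:=\E(\xi/(2\sqrt\kappa)-2C_1)_+$ for $\xi\sim N(0,1)$.

By (a), the linear map $g\mapsto(W^u_J)^\top\theta$ has norm at most $C$. So $\Psi(\theta)$ is $C\sqrt L$-Lipschitz in $g$, and $\Psi(\theta)\ge2c_1L$ except with probability $e^{-cL}$. Under \eqref{norms}, $\Psi$ is $2C_1L$-Lipschitz in $\theta$. A net of mesh $c_1/(2C_1)$ has at most $C^n$ points. For $C_2$ large, a union bound thus gives $\Psi\ge c_1L$ on the whole sphere. To obtain \eqref{onesided}, condition on all disturbances and take $H=W_J-W^u_J$ and $H=0$. The last claim follows by the Cauchy--Schwarz inequality.
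\end{proof}

Fix $L:=\lceil C_3n\rceil$, where $C_3\ge C_2$ is chosen in Step~3, and let $C_0$ be so large that $P\ge9L$ and $T\ge9L$. Call a time $t$ \emph{$\tau$-low} if $\delta+d_i(t)\le\tau$, and \emph{$\tau$-high} if $\delta-d_i(t)\le\tau$. By \eqref{cons}, on $\cV^i$ we have $\theta^\top w_t\le\tau$ at low times and $\theta^\top w_t\ge-\tau$ at high times. A given set of $k$ times contains a $\tau$-low one with probability at least $1-e^{-k\tau/2}$, and the same holds for high times.

\emph{Step 1: the radius.} Let $\tau_1:=32L/T$ and $P':=\min\{P,T\}$. Form $4L$ disjoint blocks of $\lfloor P'/(4L)\rfloor$ residues from $\{0,\dots,P'-1\}$. Each block accounts for at least $T/(16L)$ times, so it contains a $\tau_1$-low time with probability at least $1/2$. Except with probability $e^{-L/4}$, we can therefore choose a list $J$ of $L$ such times from distinct blocks. By \eqref{onesided}, $c_1L\|\theta\|\le L\tau_1$ on $\cV^i$, that is,
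\begin{equation}
\label{radius}
\|\theta\|\le r:=\tau_1/c_1\le Cn/T\quad\text{on }\cV^i .
\end{equation}
Lemma~\ref{lem:cert}(a) and (b) now prove the claims for the vertex program and for $\LP_2$.

\emph{Step 2: the bound $n^{7/4}$.} Keep the same $J$ and put $z_t:=\theta^\top w_t$. Suppose that $|z_t|\le b$ on $\cV^i$ for all $t\in J$. Then $\cH$ contains
\[
\sum_{t\in J}(\tau_1-z_t)(b+z_t)=\Big[L\tau_1b+(\tau_1-b)\sum_{t\in J}z_t\Big]-\sum_{t\in J}z_t^2 .
\]
On $\cV^i$ we have $|\sum_tz_t|\le\min\{Lb,2C_1Lr\}$, so the affine function in brackets is at most $CLbr$. Hence $CLbr-\sum_tz_t^2\in\cH$. Since $W_JW_J^\top\succeq c_1^2LI$, we obtain
\begin{equation}
\label{br}
Cbr-\|\theta\|^2\in\cC .
\end{equation}
By \eqref{norms} we may take $b=2C_1\sqrt L\,r$. Lemma~\ref{lem:cert}(c) with $R=Cn^{5/4}/T$ shows that $\SDP_2$ is feasible for $T\ge C_0n^{7/4}$.

\emph{Step 3: the bound $n\sqrt P$.} By Step~2 we may assume $P\le n^{3/2}$. Then $T\ge C_0n\sqrt P$ implies $T\ge4P$. Let $\tau_2:=48\sqrt{PL}/T\ge\tau_1$. Each residue occurs at least $T/(8P)$ times in each of the windows $[T/4,T/2)$ and $[3T/4,T)$. It has a $\tau_2$-low time in the first window and a $\tau_2$-high time in the second with probability at least
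\[
\big(1-e^{-3\sqrt{L/P}}\big)^2\ge2L/P .
\]
Except with probability $e^{-L/4}$, there are thus $L$ such pairs $(t,t')$ with distinct residues. Let $J$ and $J'$ list their first and second members in matching order. Then $\cH$ contains
\[
\sum_{(t,t')}(\tau_2-\theta^\top w_t)(\tau_2+\theta^\top w_{t'})=\big[L\tau_2^2+\tau_2\theta^\top(W_{J'}-W_J)\mathbf 1\big]-\theta^\top W_JW_{J'}^\top\theta .
\]
By \eqref{norms}, for both lists, and \eqref{radius}, the bracket is at most $CL\tau_2^2$ on $\cV^i$. Hence
\begin{equation}
\label{pair}
CL\tau_2^2-\theta^\top W_JW_{J'}^\top\theta\in\cH .
\end{equation}

The two regressors of a pair have nearly the same response to the input and nearly independent responses to the disturbance. To use this, let $Z$ be the part of $W^o_{J'}$ caused by disturbances at times $s\ge T/2$. It is independent of $W_J$, and the proof of Lemma~\ref{lem:exc}(a) applies to it. Write $W_{J'}=W^u_J+Z+Y$, where
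\[
Y:=W^i_{J'}+(W^u_{J'}-W^u_J)+(W^o_{J'}-Z).
\]
By periodicity, $w^u_{t'}-w^u_t=(\sum_{k=t+1}^{t'}A^{k-1}Bu(t'-k),0)$. So both differences in $Y$ involve only powers $A^k$ with $k\ge T/4-1$, and their columns have norm at most $Ce^{-T/(4\kappa)}(\sqrt n+\max_j\|g_j\|)$. Except with probability $Pe^{-n}$, $\max_j\|g_j\|\le C\sqrt n$. Then $\|Y\|_*\le C\sqrt L$, and so $\|W_JY^\top\|_*\le CL$. Now
\[
W_JW_{J'}^\top=Q+W_JY^\top,\qquad Q:=W^u_J(W^u_J)^\top+(W_J-W^u_J)(W^u_J)^\top+W_JZ^\top .
\]
In each of the last two terms of $Q$, the factors are independent. Condition on the left factor, whose norm is at most $2C_1\sqrt L$. Lemma~\ref{lem:exc}(a) and Fact~\ref{fact:norm} then bound the norm of the term by $C\sqrt{Ln}$, with $C$ independent of $C_3$. Choosing $C_3$ large gives $\theta^\top Q\theta\ge\frac12c_1^2L\|\theta\|^2$ for all $\theta$.

By Lemma~\ref{lem:cert}(d), $CLr^2+\theta^\top W_JY^\top\theta\in\cH$. Adding this and the sum of squares $\theta^\top Q\theta-\frac12c_1^2L\|\theta\|^2$ to \eqref{pair} yields $C\tau_2^2-\|\theta\|^2\in\cC$. Lemma~\ref{lem:cert}(c) with $R=C\sqrt{Pn}/T$ completes the proof. \qed

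\subsection{Proof of Theorem~\ref{thm:main}, infeasibility}
\label{sec:low}

We use only row $i=1$ and set $\theta_x=0$. Note that $T\le n^2$. Call $K$ \emph{admissible} if $\|A+BK\|_\infty\le1-\delta$. The true model is consistent, so every solution of Problem~\ref{prob} is admissible. We first show that an admissible gain acts through many input directions.

\begin{lemma}
\label{lem:adm}
Let $K$ be admissible, and let $\Pi$ be an orthogonal projector on $\real^m$ whose kernel has dimension at most $\eta_0n$, where $\eta_0:=1/(16\kappa^8)$. Then $\|K\|_F\le2\kappa^2\sqrt n$ and $-\tr(B\Pi K)\ge n/(2\kappa)$.
\end{lemma}

\begin{proof}
We have $\|K\|_F\le\kappa\|BK\|_F\le\kappa(\|A\|_F+\|A+BK\|_F)\le2\kappa^2\sqrt n$. By Assumption~\ref{ass:need}, $-\tr(BK)=\tr A-\tr(A+BK)\ge n/\kappa$. Finally, $|\tr(B(I-\Pi)K)|\le\kappa\sqrt{\eta_0n}\,\|K\|_F\le n/(2\kappa)$.
\end{proof}

We may thus discard $\eta_0n$ input directions, and we choose those of the tightest constraints. For each residue $j$ that occurs, let
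\[
\alpha_j:=\min_{t\equiv j}(\delta+d_1(t)),\qquad\beta_j:=\min_{t\equiv j}(\delta-d_1(t)),\qquad\sigma_j:=\min\{\alpha_j,\beta_j\}.
\]
By \eqref{cons}, $\bar v_1+(0,\theta_u)\in\cV^1$ if and only if
\begin{equation}
\label{slab}
-\beta_j\le\theta_u^\top g_j\le\alpha_j\quad\text{for all }j .
\end{equation}
The slacks $s_t:=\delta-|d_1(t)|$ are independent and uniform on $[0,\delta]$. Let $s_{(1)}\le s_{(2)}\le\dots$ be their ordered values. Given $0<\eta\le\eta_0$ and $\omega\ge0$, call $j$ \emph{exceptional} if it is the residue of one of the $\lfloor\eta n/2\rfloor$ smallest slacks, or if $\alpha_j\beta_j<\omega$.

\begin{lemma}
\label{lem:bad}
There is $c_2$ for which the following holds. Let $\omega=0$ or $\omega\ge1/n$, and suppose that
\begin{equation}
\label{omega}
\omega\,\big(T+T^2\log n/P\big)\le c_2\eta n .
\end{equation}
With probability at least $1-Ce^{-\eta n/12}$, there are at most $\eta n$ exceptional residues, and $s_{(k)}\ge\delta k/(2T)$ for all $k>\eta n/2$. In that case $\sigma_j\ge\tau_0:=\delta\eta n/(4T)$ for all nonexceptional $j$.
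\end{lemma}

\begin{proof}
The number of slacks below $\delta k/(2T)$ has mean $k/2$, so it reaches $k$ with probability at most $e^{-k/6}$. Summing over $k>\eta n/2$ proves the claim on the slacks.

The event $(\delta+d_1(t))(\delta-d_1(t'))<\omega$ has probability at most $\omega/\delta^2$ if $t=t'$. If $t\ne t'$, its probability is at most $C\omega\log n$, because a product of two independent uniform variables on $[0,1]$ is below $y\le1$ with probability $y(1+\log(1/y))$. There are at most $T^2/P$ ordered pairs of distinct congruent times. For $c_2$ small, the expected number of residues with $\alpha_j\beta_j<\omega$ is therefore at most $\eta n/4$. Different residues are independent, so this number reaches $\eta n/2$ with probability at most $e^{-\eta n/12}$.
\end{proof}

Take $\eta=\eta_0$, with $\omega$ specified below, and assume the conclusion of Lemma~\ref{lem:bad}. Then $\tau_0\ge cn/T$. Let $\Pi$ project onto the orthogonal complement of the exceptional $g_j$. Given the disturbances and these vectors, the remaining $g_j$ are independent standard Gaussians. Hence, with probability at least $1-1/(2n)$, all nonexceptional $j\ne l$ satisfy
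\begin{equation}
\label{incoh}
\|g_j\|^2\le Cn,\qquad\|B\Pi g_j\|_\infty\le C\sqrt{\log n},\qquad|g_j^\top\Pi g_l|\le C\sqrt{n\log n}.
\end{equation}
In the variables $y=(x,\theta_u)$, consider
\[
\Gamma:=\bmat{\gamma_xB\Pi B^\top&-\gamma B\Pi\\-\gamma\Pi B^\top&\gamma_u\Pi},\qquad\gamma:=\frac{2\kappa}n,
\]
with $\gamma_x,\gamma_u\ge0$. If $\gamma_x\gamma_u=\gamma^2$, this is the covariance of $(-\sqrt{\gamma_x}B\Pi\xi,\sqrt{\gamma_u}\Pi\xi)$ for $\xi\sim N(0,I)$. Since $f_K=1-\delta-\bar v_1^\top M_Kx-\theta_u^\top Kx$, Lemma~\ref{lem:adm} gives
\begin{equation}
\label{neg}
\EG f_K=1-\delta+\gamma\tr(B\Pi K)\le-\delta\quad\text{for every admissible }K .
\end{equation}

Divide each member of $\cL_1$ by its value at $y=0$, which is almost surely positive. It takes the form $1+a^\top y$. For a state constraint, $a^\top y=\pm x_k$. For a data constraint with residue $j$, either $a=(0,-g_j/s)$ with $s\ge\alpha_j$, or $a=(0,g_j/s)$ with $s\ge\beta_j$. If $j$ is exceptional, then $\Gamma a=0$. We now choose $\gamma_x$, $\gamma_u$ and $\omega$ for each program.

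\emph{The program $\LP_q$.} Take $\gamma_x=\gamma_u=\omega=0$. Then $a^\top\Gamma a'$ vanishes unless it pairs a state constraint with a data constraint. In that case \eqref{incoh} gives
\begin{equation}
\label{mixed}
|a^\top\Gamma a'|\le\frac{C\gamma\sqrt{\log n}}{\tau_0}\le\frac{CT\sqrt{\log n}}{n^2}\le\frac1{4q}.
\end{equation}
By Fact~\ref{fact:wick}, $\EG$ is nonnegative on $\cH_{1,q}$. By \eqref{neg}, $\LP_q$ is infeasible.

\emph{The vertex program.} Take $\omega=0$, $\gamma_x=1/(8\kappa^2\log n)$ and $\gamma_u=\gamma^2/\gamma_x$, and draw $y\sim N(0,\Gamma)$. The variance of $a^\top y$ is at most $\kappa^2\gamma_x$ for a state constraint, and at most $C\gamma_un/\tau_0^2\le CT^2\log n/n^3$ for a data constraint. Both are at most $1/(8\log n)$. So $y$ violates some constraint with probability at most $(2n+2T)n^{-4}\le4n^{-2}$.

For an admissible $K$, the term $\bar v_1^\top M_Kx$ has $L^2$ norm at most $1$. The term $\theta_u^\top Kx=-\gamma\xi^\top\Pi KB\Pi\xi$ has $L^2$ norm at most $\sqrt3\gamma\|\Pi KB\Pi\|_*\le\sqrt{3n}\,\gamma\kappa\|K\|_F\le C$. If $K$ solved Problem~\ref{prob}, the Cauchy--Schwarz inequality would give $\EG f_K\ge-C/n$, contradicting \eqref{neg}.

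\emph{The program $\SDP_q$.} If $q>n^{1/4}$, then $T\le c_0n^{3/2}/\log n$ and the previous case applies. Otherwise take
\[
\gamma_x=\frac1{4\kappa^2q},\qquad\gamma_u=\frac{\gamma^2}{\gamma_x}=\frac{16\kappa^4q}{n^2},\qquad\omega=\frac{C_4q^2}n,
\]
with $C_4\ge1$ fixed below. We have $q^2T\le c_0n^2$ and $q^2T^2\log n/P\le c_0^2n^2$, so \eqref{omega} holds for small $c_0$. We check $a^\top\Gamma a'\ge-1/(4q)$ for all pairs that involve no exceptional residue.
\begin{itemize}
\item For two state constraints, $|a^\top\Gamma a'|\le\kappa^2\gamma_x=1/(4q)$.
\item For a state and a data constraint, \eqref{mixed} applies.
\item For data constraints with different residues, the bound $T\le c_0n^{7/4}/(q\log n)$ gives
\[
|a^\top\Gamma a'|\le\frac{C\gamma_u\sqrt{n\log n}}{\tau_0^2}\le\frac{CqT^2\sqrt{\log n}}{n^{7/2}}\le\frac1{4q}.
\]
\item For data constraints with the same residue $j$, $a^\top\Gamma a'\ge0$ if $g_j$ enters both with the same sign. Otherwise $a^\top\Gamma a'\ge-\gamma_u\|g_j\|^2/(\alpha_j\beta_j)\ge-C/(C_4q)$, which is at least $-1/(4q)$ for $C_4$ large.
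\end{itemize}
By Fact~\ref{fact:wick}, $\EG$ is nonnegative on $\cH_{1,q}$. It is nonnegative on $\Sigma_q$ because $\Gamma\succeq0$. By \eqref{neg}, $\SDP_q$ is infeasible. \qed

For Remark~\ref{rem:sproc}, use the last $\gamma_x$, $\gamma_u$ with $q=2$. The only condition still to be checked is $\gamma_u\|\Pi u(t)\|^2\le\delta^2-d_1(t)^2$ for all $t$. With high probability, $\gamma_u\|u(t)\|^2\le C/n$ for all $t$. So let $\Pi$ annihilate the $u(t)$ with $\delta^2-d_1(t)^2<C/n$. The expected number of these times is at most $CT/n$. For $T\le cn^2$ there are at most $\eta_0n$ of them with high probability, and \eqref{neg} applies.

\subsection{Proof of Theorem~\ref{thm:ld}}
\label{sec:ld}

We construct a second law for $g$ under which Problem~\ref{prob} is never solvable, and we show that it barely changes the mean of a polynomial of degree $D$.

\emph{Step 1: directions that defeat every gain.} Let
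\[
\cZ:=\big\{\zeta\in\{\pm1\}^n\colon\zeta^\top A\zeta\ge(1-\delta+1/(2\kappa))n\big\}.
\]
For uniform signs, $\zeta^\top A\zeta$ has mean $\tr A$ and is at most $\kappa n$. By Assumption~\ref{ass:need}, $\cZ$ therefore has probability at least $1/(2\kappa^2)$. For $\zeta\in\cZ$ and $K$ admissible, $-\zeta^\top BK\zeta\ge n/(2\kappa)$. Taking $K=K^\star$ shows that $\|B^\top\zeta\|\ge\sqrt n/(2\kappa^2)$.

Put $\nu:=B^\top\zeta/\|B^\top\zeta\|$ and $\varrho:=4\kappa^2/\sqrt n$. Since $\|B^\top\zeta\|\le\kappa\sqrt n$, we have $\varrho|\nu^\top K\zeta|\ge2$ for every admissible $K$. On the other hand, a solution $K$ satisfies $|v^\top M_K\zeta|<1$ for all $v\in\cV^1$, including $\bar v_1$. So Problem~\ref{prob} has no solution whenever $\theta_u=\varrho\nu$ satisfies \eqref{slab}.

From now on $\zeta$ is uniform on $\cZ$. For uniform signs and a fixed unit vector $\nu'$, Khintchine's inequality gives $\E|\zeta^\top B\nu'|^k\le(\kappa^2k)^{k/2}$. Conditioning on $\cZ$ costs a factor of at most $2\kappa^2$. Hence independent copies $\nu,\nu'$ satisfy
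\begin{equation}
\label{overlap}
\E|\nu^\top\nu'|^k\le(C_5k/n)^{k/2}\quad\text{for all }k\ge1 .
\end{equation}

\emph{Step 2: the second law.} Fix $\eta\le\eta_0$ with $\sum_{k\ge1}(e^4C_5\eta)^{k/2}\le1/100$, and take $\omega=\varrho^2$. Condition \eqref{omega} holds for small $c_0$. Fix disturbances that satisfy the conclusion of Lemma~\ref{lem:bad}. Let $\ell:=(n/D)^{1/4}\ge\sqrt{\log n}$, and assign a law $\mu_j$ on $\real$ to each residue as follows.
\begin{enumerate}[label=(\Alph*)]
\item If $j$ is exceptional, $\mu_j$ is the point mass at $0$.
\item If $j$ is not exceptional and $\sigma_j\ge2\ell\varrho$, $\mu_j$ is $N(0,1)$ conditioned on $[-2\ell,2\ell]$.
\item Otherwise, let $a_j:=\min\{1,\sigma_j/\varrho\}$. If $\alpha_j\le\beta_j$, $\mu_j$ has mass $1/(1+a_j^2)$ at $a_j$ and the remaining mass at $-1/a_j$. If $\alpha_j>\beta_j$, it is the mirror image of this law.
\end{enumerate}
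Each $\mu_j$ is supported in $[-\beta_j/\varrho,\alpha_j/\varrho]$; in case (C) this uses $\alpha_j\beta_j\ge\varrho^2$. Draw $\nu$ and, independently, $z_j\sim\mu_j$ and $g_j'\sim N(0,I)$. Set
\[
\tilde g_j:=z_j\nu+(I-\nu\nu^\top)g_j'.
\]
Then $\varrho\nu$ satisfies \eqref{slab} for the input $\tilde g$. Thus $F(\tilde g)\ge1$ for every polynomial certificate $F$.

\emph{Step 3: Hermite expansion.} Let $\mathsf h_k$ be the orthonormal Hermite polynomials for $N(0,1)$, and put
\[
\hat\mu_j(k):=\int\mathsf h_k\,d\mu_j,\qquad\phi_j(y):=\sum_{k\ge0}\hat\mu_j(k)^2y^k,\qquad\Phi(y):=\prod_j\phi_j(y)=\sum_{k\ge0}\Phi_ky^k .
\]
Define
\[
\Lambda(g):=\E_\nu\sum_{(k_j)\colon\sum_jk_j\le D}\ \prod_j\hat\mu_j(k_j)\,\mathsf h_{k_j}(\nu^\top g_j).
\]
If $\deg F\le D$, then $\E F(\tilde g)=\E_g[F\Lambda]$. For fixed $\nu$, this is checked on products of Hermite polynomials in coordinates whose first axis is $\nu$. Moreover, $\E_g[\mathsf h_k(\nu^\top g_j)\mathsf h_l(\nu'^\top g_j)]$ equals $(\nu^\top\nu')^k$ if $k=l$, and $0$ otherwise. Hence $\E_g\Lambda=1$ and
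\begin{equation}
\label{cs}
1\le\E F(\tilde g)\le\E_gF+\sqrt{\Var_gF\,\Var_g\Lambda},\qquad\Var_g\Lambda=\sum_{k=1}^D\Phi_k\,\E(\nu^\top\nu')^k .
\end{equation}
We claim that
\begin{equation}
\label{phi}
\log\Phi(y)\le2\eta ny^2\quad\text{for }0\le y\le y_0:=\sqrt{D/(\eta n)}=1/(\sqrt\eta\,\ell^2).
\end{equation}
The coefficients of $\Phi$ are nonnegative. So \eqref{phi} at $y^2=k/(\eta n)$ gives $\Phi_k\le(e^4\eta n/k)^{k/2}$ for $1\le k\le D$. With \eqref{overlap} and the choice of $\eta$, this yields $\Var_g\Lambda\le1/100$, and the theorem follows from \eqref{cs}.

\emph{Step 4: proof of \eqref{phi}.} For large $n$ we have $y_0\le1/8$. In case (A), $\phi_j(y)=(1-y^2)^{-1/2}\le e^{y^2}$. These residues contribute at most $\eta ny^2$ to $\log\Phi$.

In case (B), $\hat\mu_j(1)=0$. By Parseval's identity, $\sum_{k\ge1}\hat\mu_j(k)^2=1/\mathbb P(|\xi|\le2\ell)-1\le4n^{-2}$, where $\xi\sim N(0,1)$. As $T\le n^2$, these residues contribute at most $4y^2$.

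In case (C), $\mu_j$ has mean $0$ and variance $1$, so $\hat\mu_j(1)=\hat\mu_j(2)=0$. The recurrence $\sqrt{k+1}\,\mathsf h_{k+1}(z)=z\mathsf h_k(z)-\sqrt k\,\mathsf h_{k-1}(z)$ gives $|\mathsf h_k(z)|\le(1+|z|)^k$. Hence $|\hat\mu_j(k)|\le2^{k+1}a_j^{2-k}$ for $k\ge3$, and summing a geometric series gives
\begin{equation}
\label{two}
\phi_j(y)-1\le512\,y^3/a_j^2\quad\text{for }0\le y\le a_j^2/8 .
\end{equation}
Let $\lambda:=2T\varrho/\delta\le Cc_0n\ell$. For nonexceptional $j$, the numbers $\sigma_j$ are slacks $s_{(k)}$ with distinct indices $k>\eta n/2$, and $\sigma_j/\varrho\ge k/\lambda$ by Lemma~\ref{lem:bad}. Thus $a_j^2\ge\min\{1,c/(c_0\ell)^2\}\ge8y_0$ for small $c_0$, and \eqref{two} applies. Also, case (C) requires $k<2\ell\lambda$, so
\[
\sum_{j\text{ in case (C)}}a_j^{-2}\le2\ell\lambda+\sum_{k>\eta n/2}\frac{\lambda^2}{k^2}\le Cc_0n\ell^2 .
\]
These residues contribute at most $Cc_0n\ell^2y_0y^2\le Cc_0ny^2$. For small $c_0$ and large $n$, the three contributions add up to at most $2\eta ny^2$. \qed

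\subsection{Proof of Proposition~\ref{prop:trade}}
\label{sec:trade}

Keep only the first $\lceil C_0n^{7/4}D^{-1/4}\rceil$ samples, so that $T\le n^3$. For each row, compute some $\hat v\in\cV^i$ by linear programming. For a set $\cI$ of $D$ times and signs $\epsilon\in\{\pm1\}^{\cI}$, define a \emph{piece} of $\cV^i$ by the additional inequalities
\[
\epsilon_s(v-\hat v)^\top w_s\ge\pm(v-\hat v)^\top w_t\qquad(s\in\cI,\ t\notin\cI).
\]
There are at most $(2T)^D$ pieces, and they cover $\cV^i$. The program imposes the condition of $\SDP_2$, with a common $K$, on every nonempty piece of every row, after adding the inequalities of the piece to $\cL_i$. It has size $n^{O(D)}$, and its solutions solve Problem~\ref{prob}.

Take $J$ and $r$ from Step~1 of Section~\ref{sec:up}. There are at most $T^D\le e^{3n/\log n}$ sets $\cI$. By Lemma~\ref{lem:exc}(a) and Fact~\ref{fact:norm}, all of them satisfy $\|W_{\cI}\|\le C\sqrt n$, except with probability $Ce^{-cn}$. On a piece with index set $\cI$, it follows that
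\[
|(v-\hat v)^\top w_t|\le\|W_{\cI}^\top(v-\hat v)\|/\sqrt D\le Cr\sqrt{n/D}\quad\text{for }t\notin\cI .
\]
The true row $\bar v_i$ lies in some piece, with index set $\bar{\cI}$. Hence $|\theta^\top w_t|\le b:=Cr\sqrt{n/D}$ on the given piece for all $t\in J_0:=J\setminus(\cI\cup\bar{\cI})$.

Removing $2D$ times lowers the first sum in \eqref{onesided} by at most $2C_1\sqrt{2DL}\,\|\theta\|\le\frac12c_1L\|\theta\|$. So $W_{J_0}W_{J_0}^\top\succeq\frac14c_1^2LI$. The derivation of \eqref{br} and Lemma~\ref{lem:cert}(c) therefore apply on the piece, with $J_0$ in place of $J$ and $R=Cr(n/D)^{1/4}$. By \eqref{radius}, $\kappa\mu R\sqrt n\le Cn^{7/4}D^{-1/4}/T\le1$, so $K^\star$ is a solution. \qed

\section{Example}
\label{sec:example}

Consider $n$ rooms that exchange heat, each with its own actuator. Let $G$ be any symmetric matrix with nonnegative entries and unit row sums, which describes the coupling, and take
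\[
A=\tfrac12I+\tfrac14G,\qquad B=I,\qquad\delta=\tfrac34 .
\]
Without feedback the temperature band $\cS$ is not robustly invariant, since $\|A\|_\infty+\delta=3/2$. We have $\|A^k\|\le(3/4)^k$ and $\tr A\ge n/2$. So Assumptions~\ref{ass:sys} and~\ref{ass:need} hold with $\kappa=4$ and $K^\star=-A$, for every $n$ and every $G$.

The vertex program has $2^n$ blocks of multipliers. For each room, $\SDP_2$ has one semidefinite variable of order $3n+1$ and $O((n+T)^2)$ scalar multipliers. By Theorem~\ref{thm:main}, a white input requires at least $cn^{7/4}/\log n$ samples for $\SDP_2$. Replaying the first $\lceil C_0n\rceil$ values of the same input reduces the requirement to $Cn^{3/2}$, with the same expected input power.

The benefit of repetition is visible in an idealized pair of samples. Suppose that they have the same regressor $w$ and disturbances $\mp(\delta-\tau)$, and put $z=\theta^\top w$. The average of their two one-sample quadratics is $\tau(2\delta-\tau)-z^2$, which bounds $|z|$ by a quantity of order $\sqrt\tau$. The product of one constraint from each sample is $\tau^2-z^2$, which bounds $|z|$ by $\tau$. Along a trajectory the regressors never repeat, because the disturbance enters the state. Step~3 of Section~\ref{sec:up} shows that it is enough to repeat the input.

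These statements concern orders of growth. The constants have not been optimized, and we report no simulations.

\section{Conclusion}

For box constraints, uniform disturbances and the systems of Assumptions~\ref{ass:sys} and~\ref{ass:need}, we determined, up to a logarithmic factor, how many samples two standard hierarchies need in place of vertex enumeration. Linear programs of fixed level need a factor $\sqrt n$ more data. Semidefinite programs of fixed level need a factor $n^{1/4}$ more with a white input, and no such factor with a period of order $n$. The period is thus a design parameter that affects what can be certified efficiently.

Three questions are left open: (i) whether the exponent $7/4$ is necessary for all polynomial-time certificates, under a standard complexity assumption; (ii) how the thresholds change for other polyhedra $\cS$ and $\mathcal D_\delta$; (iii) what happens for marginally stable systems, such as the platoon in \cite{source}.

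\appendix

We prove Fact~\ref{fact:wick}. The identity $\EG[(a^\top y)f]=\EG[a^\top\Gamma\nabla f]$ is Gaussian integration by parts when $\Gamma\succ0$. It holds for all symmetric $\Gamma$, since both sides are polynomials in $\Gamma$. For $\cI\subseteq\{1,\dots,q\}$, let $\psi(\cI):=\EG\prod_{k\in\cI}(1+a_k^\top y)$, so that $\psi(\emptyset)=1$. For $k\in\cI$, the identity gives
\[
\psi(\cI)=\psi(\cI\setminus\{k\})+\sum_{l\in\cI\setminus\{k\}}a_k^\top\Gamma a_l\,\psi(\cI\setminus\{k,l\}).
\]
We show by induction on $|\cI|$ that $\psi(\cI)\ge\frac12\psi(\cI\setminus\{k\})>0$. The induction hypothesis gives $0<\psi(\cI\setminus\{k,l\})\le2\psi(\cI\setminus\{k\})$. Each of the fewer than $q$ terms in the sum is therefore at least $-\psi(\cI\setminus\{k\})/(2q)$, which completes the induction.

\end{document}
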